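# A SHORT PROOF OF CROSS-VALIDATION CONSISTENCY FOR PARTIALLY LINEAR MODELS UNDER CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Avramidis (2005) asserts that leave-one-out cross-validation consistently selects the nonparametric regressors of a partially linear model. We show that it is false as printed, even for independent data, and give a short proof of a corrected version. We keep the original assumptions and add three nondegeneracy conditions: a lower bound on the local kernel mass, no tied regressors, and nonzero noise. Selection is then consistent if the ratio of the risk of the true subset to that of each overfitted subset has upper limit below one. It is inconsistent if one of these upper limits exceeds one. The proof rests on a single dominated convergence lemma for multiple integrals of the empirical process.

*Key words and phrases:* Absolute regularity, cross-validation, kernel, partially linear model, subset selection, V-statistic.

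## 1. Introduction

Cross-validation has long been used to choose regressors; see Stone (1974) and, for linear models, Shao (1993). Nonparametric versions were studied by Zhang (1991), Cheng and Tong (1992) and Vieu (1994). Yao and Tong (1994) treat subset selection by kernel estimates for absolutely regular processes. In the related problem of bandwidth choice, Härdle and Marron (1985) show that the criterion tracks squared bias plus variance.

For partially linear models, Gao and Tong (2004) select both components simultaneously, while Avramidis (2005) selects them in turn. The main theorem of the latter paper, its Theorem 1, concerns the nonparametric step. It is deduced from an expansion of the criterion with the same leading terms as in Yao and Tong (1994). The three supporting lemmas are referred to a technical report (Avramidis (2003)), and draw on Yoshihara (1976) and Roussas (1988).

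That expansion omits the squared bias, which the assumptions do not make negligible. Example 1 below shows that the theorem itself can fail for this reason, so the printed statement cannot be proved. In this paper we prove a corrected statement, with the original mixing rate, moments and bandwidths. Under three added nondegeneracy conditions, it decides consistency except in one borderline case, and it covers every model for which the original expansion is valid.

The idea is to set the kernel equal to zero at the origin. The leave-one-out sums then become multiple integrals of the empirical measure, in the manner of von Mises (1947), and the rescaled kernel tends to zero at every point. One dominated convergence lemma handles all these integrals. Its proof uses the device of cutting at large time gaps, due to Yoshihara (1976). See Arcones (1998) and Giraudo (2026) for higher orders and for its combination with truncation. Collecting the dependence into one finite measure is in the spirit of Viennet (1997).

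## 2. Model and Selection of the Nonparametric Component

Let $\xi_t=(Y_t,\mathbf X_t,\mathbf Z_t)$ be strictly stationary, with $\mathbf Z_t\in\mathbb R^Q$ and
$$Y_t=\mathbf X_t^T\theta+g(\mathbf Z_t)+\epsilon_t,\qquad E(\epsilon_t|\mathbf X_t,\mathbf Z_t)=0. \tag{1}$$
Put $U_t=Y_t-\mathbf X_t^T\theta$. For nonempty $A\subseteq\{1,\dots,Q\}$, write $\mathbf Z_t^A=(Z_{t,i}:i\in A)$ and
$$g_A(z)=E(U_t|\mathbf Z_t^A=z),\qquad \sigma^2(A)=E\{U_t-g_A(\mathbf Z_t^A)\}^2 .$$

**Definition 1.** The set $A$ is *adequate* if $\sigma^2(A)=E\epsilon_t^2$, or equivalently $g_A(\mathbf Z_t^A)=g(\mathbf Z_t)$ a.s. An adequate set $A_0$ of size $q$ is *optimal* if all other adequate sets have more than $q$ elements. Those other sets are called *overfitted*.

Let $\hat\theta$ be the least squares coefficient of $Y_t$ on $\mathbf X_t$, and let $\hat U_t=Y_t-\mathbf X_t^T\hat\theta$. For $|A|=k$, take a kernel $K$ on $\mathbb R^k$ and a bandwidth $h=h_k=n^{-\lambda(k)}$, and put $K_h(u)=K(u/h)$.

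**Definition 2.** The selected set $\hat A$ minimizes
$$CV(A)=\frac1n\sum_{s=1}^n\Big\{\hat U_s-\frac{\sum_{t\ne s}K_h(\mathbf Z_t^A-\mathbf Z_s^A)\hat U_t}{\sum_{t\ne s}K_h(\mathbf Z_t^A-\mathbf Z_s^A)}\Big\}^2. \tag{2}$$

The assumptions of Avramidis (2005) are as follows, for all $A$ and $1\le k\le Q$. Throughout, $c$ and $C$ denote positive constants that may change.

- **A1** An optimal set $A_0$ exists, as does its analogue for the linear part. For $j\notin A_0$, $E\{g(\mathbf Z_t)|Z_{t,j}\}$ is not a.s. an affine function of $Z_{t,j}$.
- **A2** $E|\hat\theta-\theta|^2=O(n^{-1})$.
- **A3** Each of $\mathbf Z_t$ and $\mathbf X_t$ has a density that is positive exactly on a compact set and is Lipschitz there.
- **A4** The absolute regularity coefficients satisfy $\beta(j)=O(j^{-(2+\delta)/\delta})$ with $0<\delta\le2/5$. For some positive integers $m_n$ and $l_n=[n/(2m_n)]$, the sequence $\{1+6\sqrt e\,\beta(m_n)^{1/(1+l_n)}\}^{l_n}$ is bounded.
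- **A5** $K$ is a symmetric Lipschitz density with bounded support, and $0<k\lambda(k)<1/2$.
- **A6** $l_nn^{-\lambda(k)}$ is bounded.
- **A7** $Y_t$ and $\mathbf X_t$ have finite sixth moments, and $E(Y_t|\mathbf X_s,\mathbf Z_s,\,s\le t)=E(Y_t|\mathbf X_t,\mathbf Z_t)$.
- **A8** $|g_A(z)-g_A(z')|\le C|z-z'|^\gamma$, where $\gamma>0$.
- **A9** $(k+\gamma)\lambda(k)>1/2$.
- **A10** $k\lambda(k)$ is strictly increasing in $k$.

The printed theorem says that A1–A10 imply $P(\hat A=A_0)\to1$. With $p(z)=EK_h(\mathbf Z_t^A-z)$, we add the following conditions for all $A$.

- **C1** $p(\mathbf Z_t^A)\ge ch^k$ a.s. for all large $n$.
- **C2** $P(\mathbf Z_s^A=\mathbf Z_t^A)=0$ for $s\ne t$.
- **C3** $E\epsilon_t^2>0$.

**Remark 1.** The Lipschitz condition in A3 must be read on the support, since a density continuous on the whole space cannot be positive exactly on a compact set. Given A3 and A5, C1 holds if $K(0)>0$ and the support of $\mathbf Z_t$ is a finite union of nondegenerate coordinate boxes. Condition C2 holds if each pair $(Z_{s,i},Z_{t,i})$, $s\ne t$, has a density. Examples 2–4 show what can go wrong without each of C1–C3.

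Define the smoothing bias and the corresponding second moment by
$$b(z)=\frac{E[K_h(\mathbf Z_t^A-z)\{U_t-g_A(z)\}]}{p(z)},\qquad b_2(z)=\frac{E[K_h^2(\mathbf Z_t^A-z)\{U_t-g_A(z)\}^2]}{p^2(z)}.$$
The *risk* of $A$ is the deterministic quantity
$$R_n(A)=B_n(A)+V_n(A),\qquad B_n(A)=Eb^2(\mathbf Z_t^A),\qquad V_n(A)=n^{-1}Eb_2(\mathbf Z_t^A). \tag{3}$$

**Theorem 1.** *Assume* A1–A10 *and* C1–C3.

(a) *If $\limsup_n R_n(A_0)/R_n(A)<1$ for every overfitted $A$, then $P(\hat A=A_0)\to1$.*

(b) *If $\limsup_n R_n(A_0)/R_n(A)>1$ for some overfitted $A$, then $\liminf_n P(\hat A=A_0)=0$.*

The proof is in the Appendix.

**Remark 2.** From A4 we use only $\beta(j)=O(j^{-6})$, from A7 only the moments, and from A3 only that $\mathbf Z_t$ has bounded density and support. We do not use A6, and no exponential inequality is needed.

## 3. Bandwidth Conditions

If $q=Q$, there are no overfitted sets and Theorem 1(a) applies. Otherwise its condition can be checked as follows. Write $\nu_k=1/(nh_k^k)$.

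**Corollary 1.** *Assume* A1–A10, C1–C3 *and $q<Q$. Then $P(\hat A=A_0)\to1$ in each of the following cases.*

(i) *$B_n(A_0)=o(\nu_{q+1})$. This holds if $2\gamma\lambda(q)+(q+1)\lambda(q+1)>1$.*

(ii) *$CV(A_0)=n^{-1}\sum_t\epsilon_t^2+O_p(\nu_q)$.*

(iii) *The support of $\mathbf Z_t$ is $[0,1]^Q$, $g$ is twice continuously differentiable on it, and the kernels are products of one univariate kernel $\kappa$.*

**Remark 3.** Lemma 1(b) of Avramidis (2005) asserts an expansion that implies (ii). Thus, under C1–C3, we recover the original conclusion whenever that lemma is true. Case (iii) goes further. Its proof gives $B_n(A_0)\ge ch_q^4$, which is of larger order than $\nu_q$ when $q\ge4$. In those models the original expansion fails, but selection is still consistent.

## 4. Further Discussion

With the linear part removed, the proof applies to the fully nonparametric criterion. We do not treat the case in which the largest of the upper limits in Theorem 1 equals one, or designs violating C1, such as marginal densities that decay to zero at the boundary. Theorem 2 of Avramidis (2005), on the linear regressors, is a separate result and is not considered. Our comparison with the proofs in Avramidis (2003) and Yao and Tong (1994) relies on their description in Avramidis (2005).

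## 5. Examples

We start from the following model with independent observations, $Q=2$, one linear regressor and $\theta=1$. Let $\mathbf Z_t$, $X_t$ and $\epsilon_t$ be independent and uniform on
$$[0,1]^2\cup([2,3]\times[0,1])\cup[2,3]^2,\qquad [-2,-1]\cup[1,2],\qquad [-1,1],$$
respectively. Let $g(z)=g_0(z_1)$ for $z_1\le1$ and $g(z)=1$ for $z_1\ge2$, where $g_0$ is Lipschitz and $\int_0^1g_0=0$. Use products of the Epanechnikov kernel $\kappa(u)=\frac34(1-u^2)_+$, with $\lambda(1)\in\{2/7,1/3\}$ and $\lambda(2)=1/5$.

Here $A_0=\{1\}$. The function $E(g|Z_{t,2})$ equals $1/2$ on $[0,1]$ and $1$ on $[2,3]$, so A1 holds, and A8 holds with $\gamma=1$. Assumption A2 follows from $\sum X_t^2\ge n$ and $EX_tU_t=0$. In A4 and A6 take $m_n=[n/2]$. The other assumptions, including C1–C3, are immediate.

**Example 1 (the printed theorem is false).** Take $\lambda(1)=2/7$ and
$$g_0(z)=\sum_{i\ge1}c_i\cos(2\pi N_i^2z),\qquad N_i=2^{i!},\qquad c_i=2^{-i}N_i^{-2}.$$
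This function has Lipschitz constant at most $2\pi$. Let $A$ be $\{1\}$ or $\{1,2\}$. For $h\le z_1\le1-h$,
$$b(z)=\sum_ic_i\{\hat\kappa(2\pi N_i^2h)-1\}\cos(2\pi N_i^2z_1),\qquad \hat\kappa(t)=\frac{3(\sin t-t\cos t)}{t^3}.$$
Also $b=0$ for $z_1\ge2$. The two remaining strips contribute $O(h^3)=O(n^{-3/5})$ to $B_n(A)$, and $V_n(A)=O(n^{-3/5})$.

Now let $n=N_j^7$ with $j\to\infty$, so that $n^{-3/5}=o(c_j^2)$. Since $|\hat\kappa(t)-1|\le t^2$, the terms with $i<j$ total $O(N_{j-1}^2N_j^{-14/5})=o(c_j)$. Those with $i>j$ total $O(N_{j+1}^{-2})=o(c_j)$. Hence
$$R_n(A)=\tfrac16c_j^2\big[\{1-\hat\kappa(2\pi N_j^2h)\}^2+o(1)\big].$$
As $N_j^2h_1=1$ and $N_j^2h_2\to\infty$,
$$R_n(\{1\})/R_n(\{1,2\})\to\{1+3/(4\pi^2)\}^2>1.$$
By Theorem 1(b), $\liminf P(\hat A=A_0)=0$, although A1–A10 and C1–C3 all hold.

In the remaining examples $g_0=0$ and $\lambda(1)=1/3$. Each satisfies A1–A10 and the inequality in Corollary 1(i), and violates just one of C1–C3.

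**Example 2 (without C1).** Let $\mathbf Z_t$ be uniform on the three squares together with the closure of $\bigcup_{j\ge1}[5+2^{-j},\,5+2^{-j}+8^{-j}]\times[0,1]$. For $n=64\cdot8^j$, the $j$th strip is farther than $h_1=2^{-j-2}$ from the rest of the support in the first coordinate. By the Poisson limit, it contains exactly one observation with probability bounded away from zero. On that event $CV(A_0)$ is undefined.

**Example 3 (without C2).** Repeat each observation three or four times in succession, independently and with equal probabilities, and take the stationary version. This process is geometrically mixing. Append to $\xi_t$ the length $L_t$ of its run, and put $\ell=EL_t\ge3$.

The argument in the Appendix now applies to the criterion $CV^\circ$ that leaves out whole runs. In Lemma 3(b), up to four observations are removed instead of one. In Lemma 3(a), the diagonal sum becomes $n^{-2}\sum_tL_t\Gamma(\xi_t,\xi_t)+O(\nu_k/n)$, which multiplies the leading term by $\ell$. For $A\ni1$ we have $B_n(A)=0$, and therefore
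$$CV^\circ(A)=n^{-1}\sum_t\epsilon_t^2+\ell V_n(A)+o_p(\nu_k).$$

The $s$th residual in $CV$ is $1-\omega_s$ times that in $CV^\circ$, where $\omega_s$ is the weight given to the copies of $\xi_s$. By Lemma 3(b), $\max_s\omega_s=O_p(\nu_k)$. Moreover, uniformly outside the two end runs,
$$\omega_s=\{1+o_p(1)\}(L_s-1)K(0)/\{np(\mathbf Z_s^A)\}.$$
The residuals in $CV^\circ$ differ from $\epsilon_s$ by $o_p(1)$ in empirical mean square. It follows that
$$CV(A)=CV^\circ(A)-2(\ell-1)W_n+o_p(\nu_k),\qquad W_n=K(0)\,E\epsilon_t^2\,E\frac1{np(\mathbf Z_t^A)}\asymp\nu_k .$$
Since $K\le K(0)$, we have $V_n(A)\le W_n$. Thus $CV(\{1,2\})-n^{-1}\sum\epsilon_t^2\le-c\nu_2$ with probability tending to one. The corresponding difference for $\{1\}$ is $O_p(\nu_1)=o_p(\nu_2)$, so $P(\hat A=A_0)\to0$. This is a form of the known effect of correlated errors on cross-validation; see Hart (1991).

**Example 4 (without C3).** Let $\epsilon_t=0$. Keep $|X_t|$ as before, but make $X_t$ positive exactly when $Z_{t,2}\ge2$. We still have $EX_tU_t=0$. For $A\ni1$, identity (10) below, which does not use C3, gives
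$$CV(A)=(\hat\theta-\theta)^2\{E\operatorname{Var}(X_t|\mathbf Z_t^A)+o_p(1)\}.$$
The expected conditional variance is strictly smaller for $\{1,2\}$ than for $\{1\}$, and $P(\hat\theta=\theta)\to0$. Again $P(\hat A=A_0)\to0$.

## Appendix

Assume A1–A10 and C1–C3 throughout.

**Lemma 1.** *For every $A$ of size $k$, $CV(A)$ is defined with probability tending to one, and*

(a) *$B_n(A)=O(h_k^{2\gamma})$, $V_n(A)\asymp\nu_k$ and $CV(A)\xrightarrow{P}\sigma^2(A)$;*

(b) *if $A$ is adequate, then $CV(A)=n^{-1}\sum_t\epsilon_t^2+R_n(A)\{1+o_p(1)\}$.*

Lemma 1 follows from the next two lemmas. Let $\mu$ be the law of $\xi_t$, let $\mu_n$ be the empirical law, and put $\Delta=\mu_n-\mu$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_n)$. We discard $\mu$-null sets from the state space when convenient. A function $H=H_n$ is called *dominated* if
$$|H(x_1,\dots,x_r)|\le a(x_1)+\dots+a(x_r)$$
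for some $a\in L^3(\mu)$ that does not depend on $n$.

**Lemma 2.** *If $r\le3$ and $H$ is dominated, then $\int H\,d\Delta^r=O_p(n^{-r/2})$. If also $H_n\to0$ at every point, the integral is $o_p(n^{-r/2})$.*

Fix $A$, and put $M=h^{-k}$ and $\nu=\nu_k=M/n$. By A5 and A9,
$$M\to\infty,\qquad M=o(n^{1/2}),\qquad h^\gamma n^{-1/2}=o(\nu). \tag{4}$$
Let $z_x$ and $u_x$ be the values of $\mathbf Z^A$ and $U$ at a state $x$. Define
$$w(x,y)=\frac{K_h(z_y-z_x)}{p(z_x)}1\{z_y\ne z_x\},\qquad T\phi(x)=\int w(x,y)\phi(x,y)\,\Delta(dy).$$

**Lemma 3.** (a) *If $\phi^2$ and $\psi^2$ are dominated, then*
$$\langle T\phi,T\psi\rangle=\frac1n\int w^2\phi\psi\,d\mu^2+o_p(\nu)=O_p(\nu).$$
(b) $\sup_x|T1(x)|=o_p(1)$.

**Proof of Theorem 1.** If $A$ is not adequate, Lemma 1(a) shows that $CV(A)-CV(A_0)$ has a positive limit in probability. If $A$ is overfitted, Lemma 1(b) gives
$$CV(A)-CV(A_0)=R_n(A)\{1+o_p(1)\}-R_n(A_0)\{1+o_p(1)\}.$$
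In case (a) this is positive with probability tending to one, and there are finitely many $A$. In case (b) it is negative with probability tending to one along a subsequence. ∎

**Proof of Lemma 2.** Take $a\ge1$, and suppose first that $|H|\le Cn^{1/3}$. Center $H$ with respect to $\mu$ in each argument. This preserves the hypotheses. It also preserves the integral, which now equals $n^{-r}\sum H(\xi_{t_1},\dots,\xi_{t_r})$. Hence
$$n^{2r}E\Big(\int H\,d\Delta^r\Big)^2\le\sum_F\ \sum_{1\le t_1\le\dots\le t_{2r}\le n}|EF(\xi_{t_1},\dots,\xi_{t_{2r}})|,$$
where $F$ runs over the $(2r)!$ rearrangements of the arguments of $H\otimes H$. Each $F$ is centered in every argument and bounded by $Cn^{2/3}$.

Cut each tuple at its $r-1$ largest gaps $t_{i+1}-t_i$, and make the resulting $r$ groups independent. By the definition of absolute regularity, a cut at a gap $j$ changes the law by at most $2\beta(j)$ in total variation norm, where $\beta(0)=1$. For $r\ge2$, at most $Cn^{r-1}(1+j)^r$ tuples have smallest cut gap $j$, because the $r$ uncut gaps are then at most $j$. The total cost of cutting is therefore at most
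$$Cn^{2/3}\,n^{r-1}\sum_{j\ge0}(1+j)^{r-6}=O(n^{r-1/3}).$$

After cutting, the expectation vanishes if some group is a singleton. Otherwise the groups are $r$ pairs, with internal gaps $j_1,\dots,j_r$, and at most $n^r$ tuples share these gaps. Let $\mu^{(j)}$ be the law of $(\xi_1,\xi_{1+j})$. Since $F$ is centered, each $\mu^{(j_i)}$ can be replaced by $\mu^{(j_i)}-\mu^2$. We obtain
$$n^rE\Big(\int H\,d\Delta^r\Big)^2\le Cn^{-1/3}+\sum_F\int|F|\,d\Lambda^r,\qquad \Lambda=\sum_{j\ge0}|\mu^{(j)}-\mu^2|. \tag{5}$$
The measure $\Lambda$ does not depend on $n$. By Hölder's inequality and $|\mu^{(j)}-\mu^2|\le\mu^{(j)}+\mu^2$,
$$\int a\otimes a\,d\Lambda\le\sum_{j\ge0}\{2\beta(j)\}^{1/3}\Big(2\int a^3d\mu\Big)^{2/3}<\infty.$$
As $|F|\le Ca^{\otimes2r}$, the right side of (5) is bounded. If $H_n\to0$ pointwise, it tends to zero by dominated convergence.

For general $H$, let $G=\{a\le n^{1/3}\}$. Since $a\in L^3(\mu)$, we have $n\mu(G^c)\to0$ and $n^{1/2}\int_{G^c}a\,d\mu\to0$. So, with probability tending to one, $\Delta=1_G\Delta-1_{G^c}\mu$. Expand $n^{r/2}\int H\,d\Delta^r$ accordingly. A term with $i$ factors $1_{G^c}\mu$ has the form
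$$\pm n^{(r-i)/2}\int H'\,d\Delta^{r-i},\qquad H'=n^{i/2}\,1_{G^{r-i}}\int_{(G^c)^i}H\,d\mu^i .$$
Here $H'$ is dominated and bounded by $Cn^{1/3}$. It tends to zero pointwise if $i\ge1$ or if $H$ does. The case already proved applies when $i<r$, and for $i=r$ the term is a number tending to zero. ∎

**Proof of Lemma 3.** The density $f_A$ of $\mathbf Z^A$ is bounded, so $p\le Ch^k$. By C1,
$$0\le w(x,y)\le CM\,1\{0<|z_x-z_y|\le Ch\},\qquad \int w(x,y)\,\mu(dy)=1. \tag{6}$$
We first record the following fact.

(∗) *Integrating a dominated function against $w(x,y)\mu(dx)$ or $w(x,y)\mu(dy)$ gives a dominated function.*

Indeed, both measures have mass at most $C$. For $0\le a\in L^3(\mu)$, the function $\alpha(z)=E\{a(\xi_t)|\mathbf Z_t^A=z\}f_A(z)$ belongs to $L^3(\mathbb R^k)$. By (6), the two integrals of $a$ are at most $C\alpha^*(z_y)$ and $C\alpha^*(z_x)$, where
$$\alpha^*(z)=\sup_{s>0}s^{-k}\int_{|z'-z|\le s}\alpha(z')\,dz'.$$
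The Hardy–Littlewood maximal theorem (Stein (1970), Chapter I, Theorem 1) states that $\alpha\in L^3(\mathbb R^k)$ implies $\alpha^*\in L^3(\mathbb R^k)$. Since $f_A$ is bounded, (∗) follows.

(a) Put $J(x,y,y')=(w\phi)(x,y)\,(w\psi)(x,y')$ and $\Gamma(y,y')=\int J\,\mu(dx)$. Writing $\mu_n=\Delta+\mu$ gives
$$\langle T\phi,T\psi\rangle=\int J\,d\Delta^3+\int\Gamma\,d\Delta^2 .$$
As $J/M^2$ is dominated, the first term is $O_p(M^2n^{-3/2})=o_p(\nu)$.

The function $\Gamma/M$ is dominated by (∗), and it vanishes when $|z_y-z_{y'}|>Ch$. Thus $1\{z_y\ne z_{y'}\}\Gamma/M\to0$ at every point, and Lemma 2 shows that the region $z_y\ne z_{y'}$ contributes $o_p(\nu)$. By C2 and the existence of $f_A$, the region $z_y=z_{y'}$ contributes exactly
$$\frac1{n^2}\sum_t\Gamma(\xi_t,\xi_t)=\frac1n\int\Gamma(y,y)\,\mu(dy)+O_p(\nu n^{-1/2}).$$
The leading term is the one claimed, and it is $O(\nu)$.

(b) Fix $\eta\in(0,1)$, and partition $\mathbb R^k$ into cubes $D$ of side $\eta h$. Apply Lemma 2 to the indicator that $z_x$ and $z_y$ lie in the same cube. It gives $\sum_D\Delta(z\in D)^2=O_p(n^{-1})$, so $\max_D|\Delta(z\in D)|=o_p(h^k)$ by (4).

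The function $K_h(\cdot-z_x)$ is supported on at most $C\eta^{-k}$ cubes. Each has probability at most $C(\eta h)^k$, and the function oscillates on it by at most $C\eta$. Hence
$$\sup_x\Big|\int K_h(z_y-z_x)\,\Delta(dy)\Big|\le C\eta h^k+o_p(h^k).$$
The indicator in $w$ removes at most one observation, changing the integral by $O(n^{-1})=o(h^k)$. Divide by $p\ge ch^k$ and let $\eta\downarrow0$. ∎

**Proof of Lemma 1.** Put
$$e(x)=u_x-g_A(z_x),\qquad \phi(x,y)=u_y-g_A(z_x),\qquad v=T\phi,\qquad d=T1.$$
Since $g_A$ is bounded and $EU_t^6<\infty$, both $e^2$ and $\phi^2$ are dominated. Abbreviate the quantities in (3) to $R,B,V$, and regard $b$ as a function of $x$. Then $b=\int w\phi\,\mu(dy)$ and $V=n^{-1}\int w^2\phi^2d\mu^2=O(\nu)$. By A8, $|b|\le Ch^\gamma$.

The symmetry of $K$ gives $\int w\,\mu(dx)\ge p(z_y)/(Ch^k)\ge c$. Thus $\int w^2\mu(dx)\ge cM$ by the Cauchy–Schwarz inequality and (6). As $E(e|\mathbf Z^A)=0$,
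$$V\ge n^{-1}\int w^2(x,y)e^2(y)\,d\mu^2\ge c\nu\,\sigma^2(A).$$
By C3, $V\asymp\nu$. In particular, $o_p(\nu)$ terms are $o_p(R)$.

By C2, the leave-one-out smoother of $U$ at the $s$th observation equals $g_A(\mathbf Z_s^A)+\rho(\xi_s)$, where
$$\rho=\frac{b+v}{1+d}.$$
By Lemma 3(b), all denominators are positive with probability tending to one. Also $w/M\to0$ at every point, so Lemma 2 gives
$$\int wH\,d\Delta^2=o_p(\nu)\quad\text{for every dominated }H. \tag{7}$$

*Step 1: the squared error.* Lemma 2, (∗), (7) and Lemma 3(a) give
$$\|b\|^2=B+O_p(h^{2\gamma}n^{-1/2}),\qquad \|v\|^2=V+o_p(\nu),$$
$$\langle b,v\rangle=\iint b(x)\,w\phi\,(\mu+\Delta)(dx)\,\Delta(dy)=O_p(h^\gamma n^{-1/2})+o_p(\nu).$$
By (4) and Lemma 3(b),
$$\|\rho\|^2=R\{1+o_p(1)\}. \tag{8}$$

*Step 2: the cross term.* The identity $\rho=(b+v)(1-d)+\rho d^2$ yields
$$\langle e,\rho\rangle=\langle e,b\rangle+\langle e,v-bd\rangle-\langle ed,v\rangle+\langle ed,\rho d\rangle .$$
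The functions $w$, $\phi$ and $b$ depend on $x$ only through $z_x$, and $e(x)$ integrates to zero against such functions. We treat the four terms in order.

- The first equals $\int eb\,d\Delta=O_p(h^\gamma n^{-1/2})=o_p(\nu)$.
- The second equals $\int w\,e(x)\{\phi-b(x)\}\,d\Delta^2$, which is $o_p(\nu)$ by (7).
- For the third, $ed=T\psi$ with $\psi(x,y)=e(x)$. Since $\int w^2\psi\phi\,d\mu^2=0$, Lemma 3(a) makes this term $o_p(\nu)$. It also gives $\|ed\|^2=O_p(\nu)$.
- The fourth is at most $\|ed\|\,\|\rho\|\sup|d|=o_p(R)$ in absolute value.

Together with (8), this proves
$$\|e-\rho\|^2=\|e\|^2+R\{1+o_p(1)\}. \tag{9}$$

*Step 3: the estimation of $\theta$.* Let $\tilde{\mathbf X}$ be $\mathbf X$ minus its leave-one-out smoother. Then $CV(A)=\|e-\rho-(\hat\theta-\theta)^T\tilde{\mathbf X}\|^2$. For a coordinate $\chi$ of $\mathbf X$, put $\bar\chi(x)=\int w\chi(y)\,\mu(dy)$. By Jensen's inequality and (∗), $\bar\chi^2$ is dominated. The corresponding coordinate of $\tilde{\mathbf X}$ is
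$$\tilde\chi=\chi-\bar\chi-\frac{T\{\chi(y)-\bar\chi(x)\}}{1+d}, \tag{10}$$
and the last term has norm $O_p(\nu^{1/2})$ by Lemma 3. Hence $\|\tilde\chi\|=O_p(1)$. Part (a) now follows from A2, (8), $R\to0$ and $\|e\|^2\xrightarrow{P}\sigma^2(A)$.

If $A$ is adequate, then $e=\epsilon$, so $e(\chi-\bar\chi)$ is dominated and has mean zero by (1). Lemma 2, (8) and (10) give
$$\langle e-\rho,\tilde\chi\rangle=O_p(n^{-1/2}+\nu^{1/2}+R^{1/2})=O_p(R^{1/2}).$$
Consequently $CV(A)-\|e-\rho\|^2=O_p(n^{-1/2}R^{1/2}+n^{-1})$. This is $o_p(R)$, because $nR\ge cM\to\infty$. Part (b) follows from (9). ∎

**Proof of Corollary 1.** Let $A$ be overfitted, of size $k>q$. Lemma 1(a) and A10 give $V_n(A_0)=o(\nu_{q+1})$ and $V_n(A)\ge c\nu_{q+1}$. With Theorem 1(a) and $B_n(A_0)=O(h_q^{2\gamma})$, this proves (i). In case (ii), Lemma 1(b) forces $R_n(A_0)=O(\nu_q)$, so (i) applies.

In case (iii), $g$ is nonconstant by A1, and so $\gamma\le1$. By A5 and A9,
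$$\lambda(k)<\frac1{2k}\le\frac1{2(q+\gamma)}<\lambda(q).$$
Thus $h_q=o(h_k)$. It suffices to show that $B_n(A)\asymp h_{|A|}^s$ with the same $s>0$ for all adequate $A$.

Each $f_A$ is Lipschitz and bounded below on its cube. Taylor's formula gives, uniformly,
$$b(z)=h\sum_{i\in A}m_h(z_i)\,\partial_ig_A(z)+O(h^2),$$
where $m_h(t)$ is the mean of $\kappa$ conditioned on $[-t/h,(1-t)/h]$. The function $m_h$ is bounded. It vanishes farther than $Ch$ from $\{0,1\}$, and $|m_h|\ge c$ within $ch$ of these points.

Suppose that some $\partial_ig$ is nonzero at a point of a face $z_i\in\{0,1\}$. Then $i$ belongs to every adequate set, and $|b|\ge ch$ on a layer of width $ch$ over a patch of that face. Since $b=O(h)$ near the boundary and $b=O(h^2)$ elsewhere, $B_n(A)\asymp h^3$.

Otherwise $b=O(h^2)$ everywhere, so $B_n(A)=O(h^4)$. For independent copies $Z,Z'$ of $\mathbf Z_t^A$, the symmetry of $K$ gives
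$$-2E(g_Abp)(Z)=E\big[K_h(Z'-Z)\{g_A(Z')-g_A(Z)\}^2\big]\sim h^{k+2}\int u^2\kappa(u)\,du\int|\nabla g_A|^2f_A^2 .$$
The last integral is positive and $|g_Ap|\le Ch^k$. Hence $E|b(Z)|\ge ch^2$, and $B_n(A)\asymp h^4$. Which alternative occurs depends only on $g$. ∎
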